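# FINITE COVERS FOR RELATIONAL GNNS WITHOUT COLOR REFINEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relational graph neural networks (R-GNNs) with max aggregation have finite covers: at a fixed depth, finitely many planning states exhibit everything the encoder can do to an object, and the same states serve for all weights. The existing proof defines a color refinement, shows by one induction that the network respects the colors, and shows by another that there are finitely many colors. We give a proof with one induction and no colors. If embeddings and messages are read as functions of the weights, only finitely many such functions occur, and the theorem follows directly. The proof applies to predicates of any arity and to real-valued as well as binary embeddings. Separately, we show that binary embeddings with shared layers admit a cover of size singly exponential in the depth, where counting colors gives a tower of exponentials.

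## 1 INTRODUCTION

Neural policies for classical planning are learned on instances with few objects and then run on instances with many (Ståhlberg et al., 2022). The main general result of Anonymous (2026) on this change of scale is their *finite cover theorem* (their Theorem 2). It provides a finite training set in which every object of every reachable state has a *twin*: an object with the same embeddings, message sets and aggregates, at all layers and under all weights.

The difficulty is that a single twin must serve for all weights. For one fixed network, a short induction shows that finitely many embeddings occur (Cuenca Grau et al., 2026), but the resulting cover depends on the network. To handle all weights, earlier arguments introduce a classification of objects that is independent of the network, namely colors, types or bisimulation classes (Anonymous, 2026; Bonet, 2026; Cuenca Grau et al., 2026). They must then prove two things: that the classification is finite, and that the network is invariant under it.

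We observe that the short induction can do the whole job. It never uses that embeddings are vectors, so it applies equally to embeddings that are *functions of the weights*. Two such functions are equal exactly when they agree under all weights, which is what twins require.

Our contributions are:

- A **proof of the finite cover theorem by a single induction** (Theorem 1), at full strength and without appeal to earlier results. It removes the recursive definition of colors and the invariance lemma, the longest single step of the original proof.
- An **explicit bound** for binary embeddings and shared layers (Proposition 1). This is a complement, and the proof of the theorem does not use it.

## 2 BACKGROUND

We work in the setting of Anonymous (2026, Appendix A.2.1).

**Planning instances.** A *domain* has finitely many predicates and action schemas. An *instance* $P$ adds a finite nonempty set of objects, an initial state and a goal, where states and goals are sets of ground atoms. Names are immaterial, so the objects of an instance are taken to be $1,\dots,n$. Given a class $\mathcal Q$ of instances of one domain, a *training example* $(P,s)$ consists of an instance $P\in\mathcal Q$ and a state $s$ reachable in $P$. A *training set* consists of finitely many examples.

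**Inputs and objects.** Each example determines an *input*, a set of atoms over its objects that encodes the state and the goal. The predicates of all inputs come from one finite set $\mathcal P^*$, and $\kappa_p\ge 1$ denotes the arity of $p$. Nullary atoms send no messages and can be ignored. From now on, every object and every input atom is understood together with its example. Thus "all objects" means all objects in all reachable states of all instances in $\mathcal Q$.

## 3 RELATIONAL GNNS WITH MAX AGGREGATION

**Encoder.** Let $\Theta$ be any nonempty set of weight choices and $B$ any set of embeddings, such as $\{0,1\}^k$ or $\mathbb R^k$. Under weights $\theta\in\Theta$, all objects begin with the same embedding $\mathbf x^{(0)}_\theta(o)=b_0$. Each layer $t=1,\dots,L$ then proceeds as follows.

1. *Messages.* An input atom $a=p(o_1,\dots,o_{\kappa_p})$ sends to $o_i$ the vector
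$$\mu^{(t)}_{\theta,a,i}=M_{\theta,t,p,i}\big(\mathbf x^{(t-1)}_\theta(o_1),\dots,\mathbf x^{(t-1)}_\theta(o_{\kappa_p})\big).\tag{1}$$

2. *Aggregation.* With the maximum taken componentwise and $\max\emptyset$ equal to a fixed vector $e_t$,
$$S^{(t)}_\theta(o)=\big\{\mu^{(t)}_{\theta,a,i}: o\text{ is argument }i\text{ of the input atom }a\big\},\qquad m^{(t)}_\theta(o)=\max S^{(t)}_\theta(o).\tag{2}$$

3. *Update.* The new embedding is
$$\mathbf x^{(t)}_\theta(o)=U_{\theta,t}\big(\mathbf x^{(t-1)}_\theta(o),\,m^{(t)}_\theta(o)\big).\tag{3}$$

The functions $M_{\theta,t,p,i}\colon B^{\kappa_p}\to\mathbb R^{d_t}$ and $U_{\theta,t}\colon B\times\mathbb R^{d_t}\to B$ are arbitrary. The layers are *shared* if these functions and $e_t$ do not depend on $t$.

**Definition 1 (Twins and completeness; Anonymous, 2026).** Objects $o$ and $o'$ are *twins* if, for all $\theta\in\Theta$ and $1\le t\le L$,
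$$S^{(t)}_\theta(o)=S^{(t)}_\theta(o'),\qquad m^{(t)}_\theta(o)=m^{(t)}_\theta(o'),\qquad \mathbf x^{(t)}_\theta(o)=\mathbf x^{(t)}_\theta(o').$$
Their embeddings at $t=0$ agree automatically. A training set is *complete* if its examples contain a twin of every object.

## 4 ONE TRAINING SET COVERS ALL WEIGHTS

**Why one induction suffices.** Run the encoder with $\theta$ left as a variable. At the start there is one embedding. Finitely many embeddings can be substituted into the message functions in only finitely many ways. The resulting messages form finitely many sets, so the update again yields finitely many embeddings. Each of these is a function of $\theta$ and may have infinite range, but we only count the functions.

**Theorem 1 (Finite cover; Anonymous, 2026; proof in Appendix A.1).** *For every domain, nonempty instance class $\mathcal Q$ and depth $L$: (a) some finite training set is complete; (b) for some $N$, the set of all examples $(P,s)$ in which $P$ has at most $N$ objects is finite and complete.*

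**Limits.** The proof needs only that the aggregate is a function of the message set. Finiteness for each network separately would not be enough. To see this, let $\theta$ be a positive integer and replace the aggregate by $\min(\theta,d)$, where $d$ counts incoming messages with multiplicity. Each of these networks performs finitely many different computations on objects. Twins, however, must have the same $d$, so no finite training set is complete when $d$ is unbounded over $\mathcal Q$. Like the original proof, ours gives no bound on $N$ and says nothing about the readout.

**An explicit bound for binary embeddings.** Counting colors bounds the size of a complete training set by a tower of exponentials whose height grows with $L$ (Anonymous, 2026, Appendix A.2.4). The Boolean R-GNNs of that paper have $B=\{0,1\}^k$ and shared layers. Their weights therefore induce only finitely many update rules, and counting these rules avoids the tower.

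**Proposition 1 (Size of the cover, proof in Appendix A.2).** *If $B$ is finite and the layers are shared, then some complete training set has at most $c^L$ examples, where $c$ depends only on $\mathcal P^*$ and $|B|$.*

The constant $c$ is very large. The proposition improves the growth in $L$, but it does not give a practical sample size.

## 5 RELATED WORK

**Colors, types and bisimulation.** Theorem 1 is due to Anonymous (2026), and we keep their final steps of choosing representatives and deriving (b) from (a). Their invariance lemma adapts the Weisfeiler–Leman bound for GNNs (Morris et al., 2019; Xu et al., 2019). Bisimulation plays the same role in distributed computing (Hella et al., 2015) and for bounded GNNs (Cuenca Grau et al., 2026, Theorem 8). Bonet (2026, Definitions 1 and 2) already regards embeddings as functions of the parameters. He first constructs the types, attaches a function to each type, and then states a theorem identifying these functions with the network's embeddings. We use the functions without the types, so no identification is needed.

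**Finite spectra.** Benedikt et al. (2024) call the set of embeddings of a fixed GNN its *spectrum*, and prove it finite for rational weights and eventually constant activations. Cuenca Grau et al. (2026, Proposition 5) prove it finite for bounded aggregation, which includes the maximum. Kuusisto & Lutz (2026, Section 4.1) survey both this approach and the one through bisimulation. Our counting step is the familiar one from the spectrum bound and from the count of colors. What we add is that applying it directly to functions of the weights makes the invariance argument unnecessary.

**Size generalization.** Wittig et al. (2026) use compactness and Lipschitz bounds to obtain finite training sets for graphs of unbounded size. Their guarantees are approximate and allow continuous inputs, whereas twins agree exactly.

## 6 CONCLUSION

A max-aggregation encoder of fixed depth produces finitely many embeddings and messages, even when these are viewed as functions of its weights. This fact takes one induction to prove, and the finite cover theorem follows by choosing representatives. How many objects the representatives need remains a question about the individual instance class.

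## A PROOFS

The two proofs are independent and use only the definitions of Sections 2 and 3.

### A.1 PROOF OF THEOREM 1

**Theorem 1 (Finite cover).** *For every domain, nonempty instance class $\mathcal Q$ and depth $L$: (a) some finite training set is complete; (b) for some $N$, the set of all examples $(P,s)$ in which $P$ has at most $N$ objects is finite and complete.*

*Proof.* Write $\mathbf x^{(t)}(o)$ for the function $\theta\mapsto\mathbf x^{(t)}_\theta(o)$, and $S^{(t)}(o)$ for the set of functions $\theta\mapsto\mu^{(t)}_{\theta,a,i}$ such that $o$ is argument $i$ of the input atom $a$. Evaluating the members of $S^{(t)}(o)$ at $\theta$ gives $S^{(t)}_\theta(o)$. By Equations 2 and 3, the pair
$$z^{(t)}(o)=\big(\mathbf x^{(t-1)}(o),\,S^{(t)}(o)\big)$$
therefore determines $S^{(t)}_\theta(o)$, $m^{(t)}_\theta(o)$ and $\mathbf x^{(t)}_\theta(o)$ for every $\theta$. In particular, objects with the same list $(z^{(1)}(o),\dots,z^{(L)}(o))$ are twins.

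*Finitely many lists occur.* As $o$ ranges over all objects, there is one function $\mathbf x^{(0)}(o)$. Suppose there are finitely many functions $\mathbf x^{(t-1)}(o)$. By Equation 1, each function $\theta\mapsto\mu^{(t)}_{\theta,a,i}$ is determined by a predicate $p\in\mathcal P^*$, a position $i\le\kappa_p$ and a $\kappa_p$-tuple of these functions. So all the sets $S^{(t)}(o)$ are subsets of one finite set. Hence there are finitely many pairs $z^{(t)}(o)$, and thus finitely many functions $\mathbf x^{(t)}(o)$. By induction, this holds for all $t\le L$.

*Part (a).* For each list that occurs, choose one example containing an object with that list. These finitely many examples contain a twin of every object.

*Part (b).* Let $N$ be the largest number of objects in a chosen example. The examples with at most $N$ objects include the chosen ones, so they form a complete set. This set is finite, since its initial states, goals and states are all subsets of the finite set of ground atoms over $\{1,\dots,N\}$. □

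### A.2 PROOF OF PROPOSITION 1

**Proposition 1 (Size of the cover).** *If $B$ is finite and the layers are shared, then some complete training set has at most $c^L$ examples, where $c$ depends only on $\mathcal P^*$ and $|B|$.*

*Proof.* Since the layers are shared, we omit the index $t$ from $M$ and $U$. Let $A$ be the finite set of triples $(p,i,\bar y)$ with $p\in\mathcal P^*$, $1\le i\le\kappa_p$ and $\bar y\in B^{\kappa_p}$. Put $V=B\times 2^A$ and $v=|V|$.

The *view* of $o$ at layer $t$ under $\theta$ is the pair $(y,Z)\in V$ with $y=\mathbf x^{(t-1)}_\theta(o)$ and
$$Z=\Big\{\big(p,\,i,\,(\mathbf x^{(t-1)}_\theta(o_j))_{j\le\kappa_p}\big): p(o_1,\dots,o_{\kappa_p})\text{ is an input atom with }o_i=o\Big\}.$$
Equations 1 and 2 give $S^{(t)}_\theta(o)=\{M_{\theta,p,i}(\bar y):(p,i,\bar y)\in Z\}$. For fixed $\theta$, the view thus determines the message set and the aggregate. It also determines the new embedding, through the map $F_\theta\colon V\to B$ given by
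$$F_\theta(y,Z)=U_\theta\big(y,\ \max\{M_{\theta,p,i}(\bar y):(p,i,\bar y)\in Z\}\big).$$

If $F_\theta=F_{\theta'}$, then $\theta$ and $\theta'$ give every object the same view at every layer. This follows by induction: the initial embeddings agree, equal embeddings on all objects give equal views, and equal views give equal next embeddings.

Choose $\Theta_0\subseteq\Theta$ with one element for each map $F_\theta$ that occurs, so that $|\Theta_0|\le|B|^v$. For each object, list its views at all $L$ layers under all $\theta\in\Theta_0$. Objects with equal lists have equal views under all $\theta\in\Theta$, so they are twins. There are at most $v^{L|\Theta_0|}$ lists. Choosing one example for each list that occurs proves the claim with $c=v^{|B|^v}$. □

The fact that the view determines the next embedding is the observation behind Theorem 1 of Anonymous (2026). For arities at most two, their description-logic features record the entries of the view.
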